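\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Existence of Khintchine-Pollaczek formulas]{Which integer random walks with one light tail have a Khintchine-Pollaczek formula?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We consider integer random walks whose steps have at least one exponentially decaying tail. We determine exactly when the generating function of the maximum up to a geometric time solves, for uncountably many values of the geometric parameter, an algebraic differential equation over a fixed countable set of auxiliary functions. In every such case we give the formula. In particular, the Khintchine-Pollaczek formula for a geometric left tail extends, for any right tail, to a matching family of left tails with non-rational generating function. Examples from queueing theory are given.
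\end{abstract}

\maketitle

\section{Introduction}

Consider a random walk $S_n=X_1+\cdots+X_n$, $S_0=0$, whose independent integer steps have a law $F$ charging both the positive and the negative integers. Put $f(s)=\mathbb E[s^{X_1}]$ and
\[
\mathcal M(z,s)=(1-z)\sum_{n=0}^\infty z^n\,\mathbb E\left[s^{\max_{k\le n}S_k}\right],\quad |z|<1.
\]
For $0<z<1$ this is the generating function of the maximum up to an independent geometric time. If $S_n\to-\infty$, we also put $\mathcal M(1,s)=\mathbb E[s^{\sup_nS_n}]$. For a single server queue these functions describe the transient and the stationary waiting times.

Bauer \cite{Bauer} found a Khintchine-Pollaczek formula, that is, a closed expression for $\mathcal M(1,s)$, when the mean is negative, the left tail of $F$ is geometric and the right tail is arbitrary. More generally, there is a finite formula whenever one tail has a rational generating function, see \cite{Kemperman,Borovkov}, and \cite{Bayer,Lotov} for later work on integer walks. It is also known that a Wiener-Hopf factor is rational only if the corresponding tail is, see \cite{Borovkov}. This does not exclude formulas of another shape. Beyond the rational case there are integral representations when both tails are completely monotone \cite{KW}. For L\'evy processes there are infinite products in the meromorphic class \cite{KKP} and finite products for certain stable processes \cite{Doney}.

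In this paper we determine which walks have a finite formula, assuming throughout that
\begin{equation}\label{E:light}
f(s)<\infty\quad\text{for some positive } s\ne1.
\end{equation}
Thus one tail decays exponentially and the other is unrestricted. A formula may use any countable set of auxiliary meromorphic functions of $s$, fixed in advance. It may use constants depending on $z$ in any manner, such as roots of equations. It may combine these by algebraic operations, exponentials, logarithms and indefinite integrals, and even by solving nonlinear algebraic differential equations.

Our main result, Theorem \ref{T:main}, is that such a formula exists for uncountably many $z$ if and only if $f$ is algebraic or $f$ {\em splits}. Splitting means that $1-zf(s)$ is a quotient of two polynomials in $z$, one with coefficients meromorphic on the inner side and the other with coefficients meromorphic on the outer side, see \eqref{E:split}. Algebraic operations suffice exactly when $f$ splits. For algebraic $f$, one integration and one exponential are enough. The theorem does not decide the question for a single given $z$, and infinite products and definite integrals with a parameter do not count as finite formulas.

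\subsection{Motivation}

Walks with one rational tail split, but they are not the only ones. A geometric left tail obeys $F\{-n-1\}=rF\{-n\}$. Suppose instead that
\begin{equation}\label{E:quad}
F\{-n-1\}=rF\{-n\}+\varepsilon P(X_1<0,\,S_2=-n),\quad n=1,2,\dots,
\end{equation}
where $r,\varepsilon\ge0$ and $r+\varepsilon(1+P(X_1<0))<1$. We show in Theorem \ref{T:quad} that each right tail has exactly one such left tail, that the left tail is not rational if $\varepsilon>0$, and that $f$ splits. For negative mean we obtain a Khintchine-Pollaczek formula containing no roots and no undetermined constants. The formula of \cite{Bauer} is the case $\varepsilon=0$.

The recursion \eqref{E:quad} is modeled on Tutte's equation for planar maps, see \cite[(9)]{Budd}. Budd associates a related walk with that equation, in which the map weights are doubled, and finds its hitting probabilities without killing.

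\subsection{Further motivation}

For $\varepsilon>0$ the left tail in \eqref{E:quad} depends on the right tail. One may ask which left tails, like the geometric one, give a formula for $\mathcal M(1,s)$ whatever the right tail is. Theorem \ref{T:converse} shows that among exponentially decaying left tails only the rational ones do.

The proofs of non-existence use the device of H\"older's theorem on the gamma function \cite{Holder}: one translates a minimal differential equation and compares terms of highest degree. Differential transcendence for walks in the quarter plane was proved in \cite{DHRS} by means of difference equations. We have no difference equation, and use instead that a function meromorphic on both sides of an annulus is rational. A related question, when the Cauchy integral of an algebraic function is algebraic, is studied in \cite{PRY}.

\subsection{Structure of this paper}

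Section \ref{S:pre} recalls the Wiener-Hopf factorization and gives the definitions. The formulas are derived in section \ref{S:with}. Section \ref{S:without} proves that there are no others. In section \ref{S:example} we exhibit a queue of each of the three possible kinds.

\section{Preliminaries}\label{S:pre}

Write $f=u+v$, where
\[
u(s)=\mathbb E[s^{X_1},X_1\ge0],\qquad v(s)=\mathbb E[s^{X_1},X_1<0].
\]
Let $D_+=\{|s|<\rho_+\}$ and $D_-=\{|s|>\rho_-\}\cup\{\infty\}$ be the discs of convergence of $u$ and $v$. Then $\rho_-\le1\le\rho_+$, and \eqref{E:light} says that $\rho_-<\rho_+$. Let $K_+$, $K_-$ and $K$ be the fields of meromorphic functions on $D_+$, on $D_-$ and on the annulus $D_+\cap D_-$. We regard $K_\pm$ as subfields of $K$. The two discs cover the sphere, so
\begin{equation}\label{E:liouville}
K_+\cap K_-=\mathbb C(s).
\end{equation}

A function $h\in K$ is {\em algebraic} if it is algebraic over $\mathbb C(s)$. It {\em splits} if there are nonzero polynomials $\Phi_\pm\in K_\pm[z]$ and a sign $\sigma=\pm1$ such that
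\begin{equation}\label{E:split}
1-zh(s)=\left(\frac{\Phi_+(z,s)}{\Phi_-(z,s)}\right)^{\sigma}.
\end{equation}
For instance, if $v$ is rational, then $f$ splits with $\Phi_+=1-zf$ and $\Phi_-=1$. Geometrically, \eqref{E:split} says that the curves $\Phi_\pm=0$ fit together except along the graph of $1/h$. This is a bounding condition of the kind studied in \cite{HL}, but we will not use that theory.

Let $T_+$ be the first $n\ge1$ with $S_n>0$, let $T_-$ be the first $n\ge1$ with $S_n\le0$, and let $H_\pm=S_{T_\pm}$. Put
\[
A(z,s)=1-\mathbb E[z^{T_+}s^{H_+},T_+<\infty],\quad
B(z,s)=1-\mathbb E[z^{T_-}s^{H_-},T_-<\infty].
\]
The Wiener-Hopf factorization, see \cite[XVIII.3]{Feller}, states that
\begin{equation}\label{E:WH}
1-zf(s)=A(z,s)B(z,s),\quad |z|\le1,\ |s|=1.
\end{equation}
The maximum is the sum of the ladder steps completed before the geometric time. Summing over their number gives
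\begin{equation}\label{E:MA}
\mathcal M(z,s)=A(z,1)/A(z,s).
\end{equation}

\begin{lemma}\label{L:domain}
The series $A$ and $B$ converge absolutely for $|z|\le1$ and $s\in D_+$, respectively $s\in D_-$. Hence \eqref{E:WH} holds on the annulus.
\end{lemma}

\begin{proof}
For $x>0$ we have $P(H_+=x)=\sum_{y\ge0}g(y)F\{x+y\}$, where $g(y)=\sum_nP(\max_{k\le n}S_k=0,S_n=-y)$. Reversing the steps shows that $g(y)$ is the expected number of $n$ with $S_n=\min_{k\le n}S_k=-y$. If such an $n$ is followed by a negative step, it is the last one. Thus $g(y)\le1/P(X_1<0)$ and
\[
P(H_+=x)\le P(X_1\ge x)/P(X_1<0).
\]
In the same way $P(H_-=-x)\le P(X_1\le-x)$, because a strict record occurs at most once at each level.
\end{proof}

We call every $z\in(0,1)$ {\em admissible}. We call $z=1$ admissible if $S_n\to-\infty$ and the support of $F$ generates the group $\mathbb Z$. A point $a$ of the sphere is {\em inner} if $|a|<1$ or $|a|=1<\rho_+$, and {\em outer} otherwise. Inner points lie in $D_+$ and outer points in $D_-$. Put $\delta=1$ if $z=\rho_+=1$, and $\delta=0$ otherwise.

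\begin{lemma}\label{L:zeros}
Let $z$ be admissible. Then $A(z,\cdot)$ has no inner zero. If $\delta=0$, then $B(z,\cdot)$ has no outer zero. If $\delta=1$, its only outer zero is a simple zero at $1$.
\end{lemma}

\begin{proof}
We have $|1-A|<1$ for $|s|\le1$. Also $|1-B|<1$ for $|s|>1$, and for $|s|=1$ if $z<1$. Let $\delta=1$. A zero of $B$ on the unit circle satisfies $f(s)=1$, so $s=1$. Finally $B(1,1)=0$ and $\partial_sB(1,1)=-\mathbb E[H_-]>0$.
\end{proof}

We now make the notion of a formula precise. A {\em library} is a finite or countable set $\mathcal G$ of meromorphic functions on some open disc $\Delta$ contained in the unit disc. A function $y$ is {\em differentially algebraic over} $\mathcal G$ if
\begin{equation}\label{E:ADE}
\Pi(y,y',\dots,y^{(n)})=0
\end{equation}
for some $n$ and some nonzero polynomial $\Pi$ with coefficients in the ring $\mathbb C[\mathcal G]$. It is {\em algebraic over} $\mathcal G$ if one can take $n=0$.

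We use two standard facts about differential fields of characteristic zero, see \cite{Kolchin}. First, $y$ satisfies an equation \eqref{E:ADE} over a differential field $E$ if and only if $E(y,y',y'',\dots)$ has finite transcendence degree over $E$. Second, finitely many elements have Wronskian zero if and only if they are linearly dependent over the constants. By the first fact, any formula as described in the introduction is differentially algebraic over the library formed by $s$, the auxiliary functions and their derivatives.

\section{Walks with a formula}\label{S:with}

Suppose that $f$ splits. If one of $\Phi_\pm(z_0,\cdot)$ vanishes identically, then so does the other, and we may cancel the factor $z-z_0$. In the next theorem we assume that all such factors have been cancelled. The proof is the usual Liouville argument.

\begin{theorem}[Split steps]\label{T:split}
Suppose that \eqref{E:split} holds for $h=f$, and let $z$ be admissible. For $a\in\mathbb C$, let $k(a)$ be the order at $a$ of $\Phi_+(z,\cdot)$ if $a$ is inner, and of $\Phi_-(z,\cdot)$ if $a$ is outer, poles having negative order. Then only finitely many $k(a)$ are nonzero, and
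\begin{equation}\label{E:splitformula}
\mathcal M(z,s)=c\,(s-1)^\delta\left(\frac{\prod_a(s-a)^{k(a)}}{\Phi_+(z,s)}\right)^\sigma.
\end{equation}
The constant $c$ is determined by $\mathcal M(z,s)\to1$ as $s\uparrow1$.
\end{theorem}

\begin{proof}
By \eqref{E:WH} we have $\Phi_+^\sigma/A=B\Phi_-^\sigma$. By \eqref{E:liouville} this is a rational function $R$ of $s$. Lemma \ref{L:zeros} gives the order of $R$ at inner points from the left side and at outer points from the right side. Hence $R$ is a constant multiple of $(s-1)^\delta\prod_a(s-a)^{\sigma k(a)}$. Now $\mathcal M=A(z,1)R/\Phi_+^\sigma$ by \eqref{E:MA}.
\end{proof}

Next, put $\mathcal F_j^+(s)=\mathbb E[s^{S_j},S_j>0]$ and $\mathcal F_j^-(s)=\mathbb E[s^{S_j},S_j\le0]$. Then $\mathcal F_j^\pm\in K_\pm$ and $f^j=\mathcal F_j^++\mathcal F_j^-$.

\begin{theorem}[Algebraic steps]\label{T:alg}
Suppose that $f$ is algebraic of degree $d$, and let $z$ be admissible. Define $R_0,\dots,R_{d-1}\in\mathbb C(s)$ and $G_\pm\in K_\pm$ by
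\[
\frac{zf'}{1-zf}=\sum_{j=0}^{d-1}R_jf^j,\qquad G_\pm=\sum_{j=0}^{d-1}R_j\mathcal F_j^\pm.
\]
Then, for $|s|<1$,
\begin{equation}\label{E:algformula}
\mathcal M(z,s)=\exp\left(-\int_s^1\bigl(R(t)+G_+(t)\bigr)\,dt\right).
\end{equation}
Here $R$ is the unique rational function such that $R+G_+$ has no inner pole, while $R-G_--\delta/(s-1)$ has no outer pole and vanishes at $\infty$.
\end{theorem}

\begin{proof}
The $R_j$ exist because $f'\in\mathbb C(s,f)$. Logarithmic differentiation of \eqref{E:WH} and \eqref{E:MA} in $s$ gives
\[
\mathcal M'/\mathcal M-G_+=G_-+B'/B.
\]
By \eqref{E:liouville} this is a rational function $R$, and by Lemma \ref{L:zeros} it has the stated properties. The difference of two rational functions with these properties has no pole and vanishes at $\infty$, so it is zero. Integration gives \eqref{E:algformula}.
\end{proof}

\begin{theorem}[Khintchine-Pollaczek formula]\label{T:quad}
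Let $0<q<1$ and $r,\varepsilon\ge0$ satisfy $r+\varepsilon(1+q)<1$. Prescribe masses $F\{0\},F\{1\},\dots$ with sum $1-q$ and $F\{0\}<1-q$. Then exactly one probability law $F$ with these masses satisfies \eqref{E:quad}. For this law $\rho_-<1$ and $f$ splits. If $\varepsilon>0$, then $v$ is not rational. If $\mathbb E[X_1]<0$, then for $\rho_-<|s|<1$
\begin{equation}\label{E:KP}
\mathbb E\left[s^{\sup_nS_n}\right]
=\frac{\mathbb E[X_1]\,(1-s)}{1-f(s)}\cdot\frac{1-r-\varepsilon(1+q)}{s-r-\varepsilon(1+v(s))}.
\end{equation}
The mean is negative whenever $\sum_{n\ge0}nF\{n\}<q/(1-r)$.
\end{theorem}

\begin{proof}
For a law $\pi$ on $\{1,2,\dots\}$, complete the prescribed masses by $F_\pi\{-n\}=q\pi\{n\}$. Let $Y$ and $X$ be independent with laws $\pi$ and $F_\pi$. Let $\mathcal T\pi$ be the mixture of the laws of
\[
1,\qquad 1+Y,\qquad 1+\max(Y-X,0)
\]
with weights $1-r-\varepsilon$, $r$ and $\varepsilon$. For $n\ge1$, the right side of \eqref{E:quad} for $F_\pi$ equals $q\,(\mathcal T\pi)\{n+1\}$. Both $\pi$ and $\mathcal T\pi$ have mass one, so \eqref{E:quad} is equivalent to $\mathcal T\pi=\pi$. In total variation,
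\[
\|\mathcal T\pi-\mathcal T\tilde\pi\|\le(r+\varepsilon(1+q))\|\pi-\tilde\pi\|.
\]
Thus there is a unique fixed point, and it is the limit of the iterates of the unit mass at $1$.

Let $\phi(x)=1-r-\varepsilon+rx+\varepsilon x(1-q+qx)$. Since $\phi(1)=1$ and $\phi'(1)<1$, there is $x>1$ with $\phi(x)<x$. Put $t=x/\phi(x)\in(1,x]$. We have $\max(Y-X,0)\le Y+\max(-X,0)$. Therefore $\sum_nt^n\pi\{n\}\le x$ implies
\[
\sum_nt^n(\mathcal T\pi)\{n\}\le t\phi(x)=x.
\]
By induction and Fatou's lemma the bound holds for the fixed point, so $\rho_-<1$. For the fixed point we also have $\mathbb E[Y]\ge1+r\mathbb E[Y]$, which proves the last sentence of the theorem.

Equation \eqref{E:quad} says that the Laurent series $\chi=(s-r-\varepsilon f)v$ contains no negative power of $s$. So $\chi$ is holomorphic in $D_+$. Let
\[
\Phi_-=z(s-r-\varepsilon v)-\varepsilon,\qquad \Phi_+=(1-zf)\Phi_-.
\]
Multiplying out, we find
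\[
\Phi_+=-\varepsilon+z(s-r+\varepsilon u)-z^2\bigl((s-r)u+\chi\bigr).
\]
These coefficients are holomorphic in $D_+$. Hence $f$ splits.

If $v$ is rational, it has a pole in the unit disc, of order $k\ge1$ say. The right side of
\[
\varepsilon v^2=(s-r-\varepsilon u)v-\chi
\]
has a pole of order at most $k$ there. This forces $\varepsilon=0$.

Finally, let $\mathbb E[X_1]<0$ and $z=1$. The function $\Phi_+/A=B\Phi_-$ is holomorphic for $|s|<1$ and for $\rho_-<|s|<\infty$. It is $O(|s|)$ at infinity and vanishes at $1$. So it is a constant multiple of $1-s$, and \eqref{E:MA} gives
\[
\mathcal M(1,s)=\frac{c\,(1-s)}{(1-f(s))\,\Phi_-(1,s)}.
\]
As $s\uparrow1$, we have $(1-f(s))/(1-s)\to\mathbb E[X_1]$ and $v(s)\to q$. This determines $c$ and proves \eqref{E:KP}.
\end{proof}

\section{Walks without a formula}\label{S:without}

We treat differential equations in $s$ and in $z$ together. Let $(\Omega,\partial)$ be a differential field containing $K$, with subfields $\Omega_\pm\supset K_\pm$ and $C$, where $\mathbb C\subset C\subset\Omega_+\cap\Omega_-$. Assume that $\partial$ maps each of $K$, $\Omega_+$, $\Omega_-$ and $C$ into itself, and that the following holds.
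\begin{itemize}
\item[(L)] Elements of $K$ which are linearly independent over $K_+$, $K_-$ or $\mathbb C$ remain linearly independent over $\Omega_+$, $\Omega_-$ or $C$, respectively.
\end{itemize}
Write $E=KC$ and $E_\pm=K_\pm C$ for the composite fields.

\begin{lemma}\label{L:key}
Let $h\in K$ and $\lambda\in C\setminus\mathbb C$ be such that $\eta=\partial(\lambda-h)$ is a nonzero element of $K$. Let $m_\pm\in\Omega_\pm$ be nonzero, with
\[
m_-=(\lambda-h)m_+.
\]
If $m_+$ is algebraic over $E$, then $h$ splits. If $m_+$ satisfies a nonzero algebraic differential equation over $E$, then $h$ splits or is algebraic.
\end{lemma}

\begin{proof}
By (L), $\lambda$ is transcendental over $K$. Zeros and poles of elements of $K(\lambda)$ are taken in an algebraic closure of $K$, and the point $\lambda=\infty$ is ignored. We begin with three observations.

{\em Minimal relations.} Order the monomials in $y_0,\dots,y_n$ by total degree, and lexicographically within each degree. Let $\mathbf a\in\Omega_+^{n+1}$ be algebraically dependent over $E$. Among the nonzero polynomials over $E$ vanishing at $\mathbf a$, take one with smallest leading monomial and with leading coefficient $1$. It is unique, since the difference of two would have a smaller leading monomial. Call it the minimal relation $\Pi$ of $\mathbf a$.

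We claim that $\Pi$ has coefficients in $E_+$. After multiplication by a common denominator, $\Pi$ takes the form $\sum_ie_i\Pi_i$. Here the $e_i\in K$ are linearly independent over $K_+$, and each $\Pi_i$ has coefficients in the ring $K_+[C]$ and contains only monomials of $\Pi$. Since $\Pi_i(\mathbf a)\in\Omega_+$, condition (L) gives $\Pi_i(\mathbf a)=0$ for all $i$. By minimality and uniqueness, a nonzero $\Pi_i$ divided by its leading coefficient equals $\Pi$. This proves the claim. The same holds with $-$ in place of $+$.

{\em Removing $C$.} Any finitely many elements of $E_\pm$ lie in $K_\pm C_1$, for a field $C_1\subset C$ of finite degree $\nu$ over $\mathbb C(\lambda,t)$, where $\lambda$ and $t=(t_1,\dots,t_k)$ are algebraically independent. By (L) they are also algebraically independent over $K$. Again by (L), a basis of $C_1$ over $\mathbb C(\lambda,t)$ is a basis of $KC_1$ over $K(\lambda,t)$, and of $K_\pm C_1$ over $K_\pm(\lambda,t)$. So the trace and the norm from $KC_1$ to $K(\lambda,t)$ map $K_\pm C_1$ into $K_\pm(\lambda,t)$. We can then substitute for $t$ a point of $\mathbb C^k$ at which the finitely many nonzero numerators and denominators involved remain nonzero. The results lie in $K_\pm(\lambda)$.

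{\em Comparing roots.} Let $N_\pm\in K_\pm[\lambda]$ be monic with simple roots, and suppose that they have the same roots apart from $h$. If $h$ is a root of exactly one of them, then $\lambda-h=(N_+/N_-)^{\pm1}$. So $h$ splits, with $\Phi_\pm=z^{\deg N_\pm}N_\pm(1/z)$. If $h$ is a root of both, then $N_+=N_-$. This polynomial has coefficients in $\mathbb C(s)$ by \eqref{E:liouville}, so $h$ is algebraic.

Now suppose that $m_+$ is algebraic over $E$, of degree $d$. Then so is $m_-$. The constant terms $\beta_\pm$ of the two minimal polynomials are nonzero elements of $E_\pm$, and $\beta_-=(\lambda-h)^d\beta_+$. Taking norms and substituting for $t$, we obtain
\[
\gamma_-=(\lambda-h)^{d\nu}\gamma_+,\qquad 0\ne\gamma_\pm\in K_\pm(\lambda).
\]
The orders of $\gamma_+$ and $\gamma_-$ differ at $h$ and agree elsewhere. Let $e\ne0$ be one of the two orders at $h$. Let $N_\pm$ be the product of the monic irreducible polynomials over $K_\pm$ which occur in $\gamma_\pm$ with exponent exactly $e$. Then $N_+$ and $N_-$ have the same roots apart from $h$, which is a root of exactly one. Hence $h$ splits.

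Next suppose that $m_+$ satisfies a differential equation over $E$. Put $a_\pm=\partial m_\pm/m_\pm\in\Omega_\pm$, so that
\[
a_-=a_++w,\qquad w=\frac{\eta}{\lambda-h}.
\]
By induction, $\partial^jw$ is a polynomial in $1/(\lambda-h)$ over $K$ of degree exactly $j+1$, with leading coefficient $(-1)^jj!\,\eta^{j+1}$.

The field $E(m_+,\partial m_+,\dots)$ has finite transcendence degree over $E$. So for some $n$ both vectors $(a_\pm,\partial a_\pm,\dots,\partial^na_\pm)$ are algebraically dependent over $E$. Let $\Pi_\pm$ be their minimal relations, which have coefficients in $E_\pm$. A translation of the variables does not change the leading term of a polynomial. Therefore
\begin{equation}\label{E:translate}
\Pi_+(y_0,\dots,y_n)=\Pi_-(y_0+w,\dots,y_n+\partial^nw).
\end{equation}
Let $d\ge1$ be the common total degree. By \eqref{E:translate}, $\Pi_+$ and $\Pi_-$ have the same homogeneous part $G$ of degree $d$. Its coefficients lie in $E_+\cap E_-$. The homogeneous parts of degree $d-1$ differ by
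\[
\sum_{j=0}^n(\partial^jw)\,G_j,
\]
where $G_j$ is the partial derivative of $G$ with respect to $y_j$. Choose a monomial which occurs in some $G_j$, and compare its coefficients. After dividing by a nonzero element of $E_+\cap E_-$, we get, for some $l\le n$,
\begin{equation}\label{E:linear}
\sum_{j=0}^lc_j\,\partial^jw=\alpha_+-\alpha_-,
\end{equation}
with $\alpha_\pm\in E_\pm$, $c_j\in E_+\cap E_-$ and $c_l=1$.

Since $\partial^jw\in K(\lambda)$, we may take traces in \eqref{E:linear} and substitute for $t$. This gives a relation of the same form with $\alpha_\pm\in K_\pm(\lambda)$, $c_l=\nu$, and $c_j\in K_+(\lambda)\cap K_-(\lambda)$. The last field equals $\mathbb C(s,\lambda)$, by \eqref{E:liouville} and the uniqueness of a reduced fraction with monic denominator. Clearing denominators, we may therefore assume in \eqref{E:linear} that
\[
\alpha_\pm\in K_\pm(\lambda),\qquad c_j\in\mathbb C[s,\lambda],\qquad c_l\ne0.
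\]

If $c_l(s,h)=0$, then $h$ is algebraic. Otherwise the left side of \eqref{E:linear} has a pole of order $l+1$ at $\lambda=h$ and no other pole. Thus $\alpha_+$ and $\alpha_-$ have the same poles apart from $h$, and $h$ is a pole of at least one of them. Let $N_\pm$ be the product of the distinct monic irreducible factors of the reduced denominator of $\alpha_\pm$. Comparing roots, we conclude that $h$ splits or is algebraic.
\end{proof}

\begin{lemma}\label{L:family}
Let $h\in K$ be nonconstant and let $Z\subset\mathbb C\setminus\{0\}$ be uncountable. For $z\in Z$, let $M_z\in K_+$ be nonzero, with $(1-zh)M_z\in K_-$. If all $M_z$ are differentially algebraic over one library, then $h$ splits or is algebraic. If all are algebraic over one library, then $h$ splits.
\end{lemma}

\begin{proof}
Let $\Pi_z$ be an equation for $M_z$, of order zero in the algebraic case. The polynomials over $\mathbb C[\mathcal G]$ in $y_0,y_1,\dots$ form a complex vector space of countable dimension. Passing to an uncountable subset of $Z$, we may assume that all $\Pi_z$ lie in a finite-dimensional subspace.

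The coefficients of these polynomials are meromorphic on $\Delta$ and span a finite-dimensional vector space over $K_+$. Choose a basis $\{b_i\}$ of it, and write $\Pi_z=\sum_ib_i\Pi_{z,i}$ with $\Pi_{z,i}$ defined over $K_+$. The derivatives of $M_z$ lie in $K_+$, so $M_z$ satisfies each $\Pi_{z,i}$. Replace $\Pi_z$ by a nonzero $\Pi_{z,i}$. We then have
\[
\Pi_z=\sum_{j=1}^kc_j(z)\,e_j,
\]
with complex numbers $c_j(z)$ and fixed polynomials $e_j$ over $K_+$.

Fix a nonprincipal ultrafilter on $Z$. Let $\Omega$ be the ultrapower of $K$: the field of families $(g_z)_{z\in Z}$ in $K$, two families being identified if they agree on a set of the ultrafilter. Embed $K$ as the constant families, and let $\partial=d/ds$ act termwise. Let $\Omega_\pm$ and $C$ consist of the classes of families in $K_\pm$ and in $\mathbb C$. A linear relation in $\Omega$ holds termwise on a set of the ultrafilter, and this gives (L).

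Take $\lambda=(1/z)_z$ and $m_+=(M_z)_z$. Then $\lambda\in C\setminus\mathbb C$, $\eta=-h'\ne0$, and $(\lambda-h)m_+\in\Omega_-$. With $c_j=(c_j(z))_z\in C$, the element $m_+$ satisfies the equation $\sum_jc_je_j$ over $E$. This polynomial is nonzero, because every $\Pi_z$ is nonzero and only finitely many monomials occur. Lemma \ref{L:key} applies.
\end{proof}

\begin{theorem}[Existence of a formula]\label{T:main}
Assume \eqref{E:light}.
\begin{enumerate}
\item[(i)] There is a library over which $\mathcal M(z,\cdot)$ is algebraic for uncountably many $z\in(0,1)$ if and only if $f$ splits.
\item[(ii)] There is a library over which $\mathcal M(z,\cdot)$ is differentially algebraic for uncountably many $z\in(0,1)$ if and only if $f$ splits or is algebraic.
\item[(iii)] If $f$ neither splits nor is algebraic, then, for every library of functions of $z$, the function $\mathcal M(\cdot,s)$ is differentially algebraic over it for at most countably many $s$ with $|s|<1$.
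\end{enumerate}
When a library as in (i) or (ii) exists, a finite one serves for all admissible $z$, and $\mathcal M$ is given by \eqref{E:splitformula} or \eqref{E:algformula}.
\end{theorem}

\begin{proof}
If $f$ splits, use Theorem \ref{T:split} and the library formed by $s$ and the coefficients of $\Phi_+$. If $f$ is algebraic, use Theorem \ref{T:alg} and the library $\{s,\mathcal F_1^+,\dots,\mathcal F_{d-1}^+\}$. For the converse statements, note that by Lemma \ref{L:domain}
\begin{equation}\label{E:pair}
\mathcal M(z,\cdot)\in K_+,\qquad(1-zf)\mathcal M(z,\cdot)=A(z,1)B(z,\cdot)\in K_-.
\end{equation}
So Lemma \ref{L:family} with $h=f$ completes the proof of (i) and (ii).

For (iii), suppose that uncountably many $\mathcal M(\cdot,s)$ satisfy equations over a library on $\Delta$. As before, uncountably many of these equations lie in the span of fixed polynomials $e_1,\dots,e_k$, linearly independent over $\mathbb C$. Regard the $e_j$ as elements of the field of rational functions of $y_0,y_1,\dots$ with coefficients meromorphic on $\Delta$. Extend $d/dz$ to this field by $y_i'=y_{i+1}$. If $y_i$ is the last variable on which an element depends, then its derivative depends on $y_{i+1}$. Hence the field of constants is $\mathbb C$, and the Wronskian $W$ of $e_1,\dots,e_k$ is a nonzero polynomial. The function $\mathcal M(\cdot,s)$ satisfies $W=0$ for uncountably many $s$. By the identity theorem it does so for all $|s|<1$.

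Fix $z_0\in\Delta$. Let $\Omega$, $\Omega_\pm$ and $C$ be the fields of formal Laurent series in $z-z_0$ over $K$, $K_\pm$ and $\mathbb C$. Condition (L) follows by comparing coefficients. Take $\partial=-z^2\,d/dz$, $\lambda=1/z$ and $h=f$, so that $\eta=1$. By Lemma \ref{L:domain}, the Taylor series of $A$ and $B$ at $z_0$ lie in $\Omega_+$ and $\Omega_-$. Thus $m_+=A(z,1)/A$ and $m_-=\lambda A(z,1)B$ satisfy the assumptions of Lemma \ref{L:key}. Rewritten in terms of $\partial$, the equation $W=0$ is a nonzero equation for $m_+$ over $C$. Hence $f$ splits or is algebraic.
\end{proof}

The parameter in Lemma \ref{L:family} need not describe killing. Letting it measure the weight of the right tail, we obtain a result on the all-time supremum. Recall that a rational left tail gives the formula \eqref{E:splitformula} for every right tail.

\begin{theorem}[Fixed left tail]\label{T:converse}
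Fix exponentially decaying masses $F\{-1\},F\{-2\},\dots$ with sum $q\in(0,1)$, and suppose that $v$ is not rational. For $\mu>0$, complete $F$ by
\[
F\{n\}=c\,\mu^n/n!,\quad n\ge1,\qquad F\{0\}=1-q-c(e^\mu-1),
\]
where $c>0$ is so small that $F$ is a probability law with negative mean. Then the following holds for every $\mu$, with at most one exception. For every library, $\mathbb E[s^{\sup_nS_n}]$ is differentially algebraic over it for at most countably many $c$.
\end{theorem}

\begin{proof}
Here $\rho_+=\infty$, and the fields $K$ and $K_\pm$ do not depend on $c$ or $\mu$. An element of $K$ which is algebraic over $K_-$ is a root of a monic polynomial whose coefficients are meromorphic at $\infty$. It therefore grows at most polynomially as $s\to\infty$.

Put $V=q-v\in K_-$, $U_\mu=e^{\mu s}-e^\mu\in K_+$ and $h=U_\mu/V$. Then $1-f=V(1-ch)$, so $(1-ch)\mathcal M(1,\cdot)\in K_-$ by \eqref{E:pair}. Suppose that the conclusion fails for $\mu$. By Lemma \ref{L:family}, $h$ splits or is algebraic. Since $U_\mu$ grows exponentially along the positive axis, $h$ is not algebraic over $K_-$. So $h$ is not algebraic, and $\sigma=-1$ is impossible in \eqref{E:split}, since it would make $1/h$ a root of $\Phi_-$. Thus
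\[
\Phi_+=(1-zh)\Phi_-.
\]

It follows that $V/U_\mu$ is a root of $\Phi_+$, so $V$ is algebraic over $K_+$. By \eqref{E:liouville}, $V\notin K_+$. Fix a conjugate $V_1\ne V$ of $V$ over $K_+$; it is nonzero, and we choose it independently of $\mu$. Then $V_1/U_\mu$ is a root of $\Phi_+$ different from $1/h$. Hence it is a root of $\Phi_-$, and so it is algebraic over $K_-$.

If the conclusion failed for two values $\mu>\mu'$, then $U_\mu/U_{\mu'}$ would be algebraic over $K_-$. But this quotient grows like $e^{(\mu-\mu')s}$ along the positive axis.
\end{proof}

The library may contain $s$, $e^{\mu s}$, $v$ and all derivatives of $v$. So each exponentially decaying left tail which is not rational belongs to a walk with negative mean whose supremum has no finite formula in terms of $s$, $u$ and $v$.

\section{Examples from queueing theory}\label{S:example}

Let $X_1=N-M$, where the service time $N$ and the inter-arrival time $M$ are independent. The number of customers served in a busy period of an M/M/1 queue with load $a\in(0,1)$ has the generating function
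\[
U_a(s)=\frac{1+a}{2a}\left(1-\sqrt{1-\kappa_as}\right),\qquad\kappa_a=\frac{4a}{(1+a)^2},
\]
and mean $1/(1-a)$, see \cite[section 4]{Bauer}.

In the tandem queue used in \cite{Bauer} to model microtubules, $N$ has generating function $U_a$ and $P(M\ge k)=r^k$. Then $f(s)=(1-r)sU_a(s)/(s-r)$, and \eqref{E:quad} holds with $\varepsilon=0$. If $1/(1-a)<r/(1-r)$, then \eqref{E:KP} reads
\[
\mathcal M(1,s)=\frac{r-\frac{1-r}{1-a}}{r-(1-r)s\frac{1-U_a(s)}{1-s}}.
\]
This is the formula of \cite{Bauer}, with the constant $\zeta$, left there as a series, equal to $1-r$.

Suppose next that $M$ also counts the customers of a busy period, with load $b\in(0,1)$. Then $\rho_-=\kappa_b$ and $\rho_+=1/\kappa_a$. For a constant $c$,
\[
f=c(1-x)(1-y),\qquad x=\sqrt{1-\kappa_as},\quad y=\sqrt{1-\kappa_b/s}.
\]
So $f$ is algebraic of degree at most four. Theorem \ref{T:alg} expresses $\mathcal M$ by one integration in terms of the laws of $S_1$, $S_2$ and $S_3$.

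This $f$ does not split. To see this, note that $x\in K_+\setminus K_-$ and $y\in K_-\setminus K_+$. Consider the four distinct functions $f_{ij}=c(1-ix)(1-jy)$, where $i,j\in\{1,-1\}$. For nonzero $\Phi\in K(z)$ put
\[
I(\Phi)=\sum_{i,j}ij\,\operatorname{ord}_{z=1/f_{ij}}\Phi.
\]
The functions $f_{i,1}$ and $f_{i,-1}$ are conjugate over $K_+$, so $I(\Phi_+)=0$ for every nonzero $\Phi_+\in K_+[z]$. Likewise $I(\Phi_-)=0$. But $I(1-zf)=1$, which rules out \eqref{E:split}. By Theorem \ref{T:main}(i), over any library an algebraic formula exists for at most countably many $z$.

Finally, let $N$ and $M$ be Poisson with means $\alpha,\beta>0$. Then
\[
f(s)=\exp\bigl(\alpha(s-1)+\beta(1/s-1)\bigr),\qquad\rho_-=0,\quad\rho_+=\infty.
\]
Along the positive axis, $f$ grows faster than any power both at $0$ and at $\infty$. So it is algebraic over neither $K_+$ nor $K_-$, and in particular it neither splits nor is algebraic. Fix any library. By Theorem \ref{T:main}, outside a countable set of values of the other variable, the transient waiting time transform of this queue satisfies no algebraic differential equation over that library, either in $s$ or in $z$.

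\begin{thebibliography}{99}

\bibitem{Bauer} R.~O. Bauer, {\em Khintchine-Pollaczek formula for random walks whose steps have one geometric tail}, arXiv:1110.0262 (2011).

\bibitem{Bayer} N.~Bayer, {\em On the identification of Wiener-Hopf factors}, Queueing Systems {\bf 23} (1996), 293--300.

\bibitem{Borovkov} A.~A. Borovkov, {\em Stochastic Processes in Queueing Theory}, Springer, 1976.

\bibitem{Budd} T.~Budd, {\em The peeling process of infinite Boltzmann planar maps}, Electron. J. Combin. {\bf 23} (2016); arXiv:1506.01590.

\bibitem{Doney} R.~A. Doney, {\em On Wiener-Hopf factorisation and the distribution of extrema for certain stable processes}, Ann. Probab. {\bf 15} (1987), 1352--1362.

\bibitem{DHRS} T.~Dreyfus, C.~Hardouin, J.~Roques and M.~F. Singer, {\em On the nature of the generating series of walks in the quarter plane}, Invent. Math. {\bf 213} (2018), 139--203.

\bibitem{Feller} W.~Feller, {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

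\bibitem{HL} F.~R. Harvey and H.~B. Lawson, {\em On boundaries of complex analytic varieties, I}, Ann. of Math. {\bf 102} (1975), 223--290.

\bibitem{Holder} O.~H\"older, {\em Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen}, Math. Ann. {\bf 28} (1887), 1--13.

\bibitem{Kemperman} J.~H.~B. Kemperman, {\em The Passage Problem for a Stationary Markov Chain}, University of Chicago Press, 1961.

\bibitem{Kolchin} E.~R. Kolchin, {\em Differential Algebra and Algebraic Groups}, Academic Press, 1973.

\bibitem{KKP} A.~Kuznetsov, A.~E. Kyprianou and J.~C. Pardo, {\em Meromorphic L\'evy processes and their fluctuation identities}, Ann. Appl. Probab. {\bf 22} (2012), 1101--1135.

\bibitem{KW} M.~Kwa\'snicki and J.~Wszo{\l}a, {\em Generalised eigenvector expansion of infinite Toeplitz matrices with absolutely/completely monotone entries}, arXiv:2606.01986 (2026).

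\bibitem{Lotov} V.~I. Lotov, {\em Exact formulas in some boundary crossing problems for integer-valued random walks}, Izv. Math. {\bf 87} (2023), 45--60.

\bibitem{PRY} F.~Pakovich, N.~Roytvarf and Y.~Yomdin, {\em Cauchy-type integrals of algebraic functions}, Israel J. Math. {\bf 144} (2004), 221--291.

\end{thebibliography}

\end{document}
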